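# A Pairing Proof of the Subspace-Median Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace-Median, due to Singh and Vaswani, estimates a subspace from $L$ federated nodes, some of which are Byzantine. It returns the reported subspace whose projection matrix is nearest to the geometric median (GM) of all the reported projection matrices. Its existing analysis first bounds the error of the GM and then transfers that bound to the output. This note bounds the output directly, by pairing the nodes and adding up one inequality. Suppose that a $1-\tau$ fraction of the nodes are independently $\delta$-accurate with probability at least $1-p$, where $p\le 0.4-\tau$. Suppose also that the GM is computed to the originally prescribed accuracy. The argument then gives the original guarantee, with the same probability and with error $21\delta$ in place of $23\delta$. A separate argument shows that, for an exact GM, 60% accurate nodes and arbitrary tie-breaking, the best possible constant is $\sqrt6$.

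## I. Introduction

A center wants to estimate an $r$-dimensional subspace $\mathrm{span}(U^*)$ of $\mathbb R^n$. Each of $L$ nodes sends it an estimate, for instance the top $r$ eigenvectors of a local sample covariance matrix. Up to $\tau L$ nodes are Byzantine: they see all the data, can cooperate, and can send anything. The main theorem of Singh and Vaswani [1], which is Lemma 3.1 of the longer version [2], says that Subspace-Median is, up to a constant factor, as accurate as a good node. This note simplifies the proof of that theorem.

### A. Existing Work

*1) Robustness of the GM:* If most inputs are near a point, then so is their GM. Minsker [3, Lemma 2.1] proves this "GM theorem" in Hilbert and Banach spaces. Its shortest proofs use only the triangle inequality, in the tradition of Lopuhaä and Rousseeuw [4]. See Cohen et al. [5, Lemma 24], the version for approximate GMs by Chen, Su and Xu [6, Lemma 1], and the recent formalization [7]. Hsu and Sabato [8] obtain the tight constant in metric spaces by working through the accurate input nearest to the GM.

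*2) Analysis of Subspace-Median:* The proof in [1], [2] applies the GM theorem to projection matrices. A second step bounds the loss from rounding the GM to the nearest input. The simplest earlier route that I know is this one, with the triangle-inequality proof of the GM theorem inserted.

*3) Stars and matchings:* The total length of a matching on a point set is a lower bound on the sum of the distances from any center to the points. See Fekete and Meijer [9]. The pairing idea below comes from this classical fact.

### B. Contributions

The proof given here needs no GM theorem, either cited or reproved. The distance from the GM to the truth never appears in it, and it has no separate rounding step. The algorithm and the use of projection matrices are from [1], and the probability estimate is the standard Chernoff–Hoeffding calculation [10]. The contribution is the deterministic argument of Sec. IV-A. Sec. V compares it with the earlier route and finds the best constant for an exact GM.

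## II. Problem Setting and Preliminaries

### A. Subspace Distance

For an $n\times r$ matrix $U$ with orthonormal columns, let $\mathcal P_U=UU^\top$. Define
$$\mathrm{SD}_F(U,V)=\|(I-UU^\top)V\|_F,\qquad d(X,Y)=\|X-Y\|_F/\sqrt2 .$$
Then $d$ is a metric on $n\times n$ matrices, and
$$\mathrm{SD}_F(U,V)=d(\mathcal P_U,\mathcal P_V),\tag{1}$$
because the square of each side equals $r-\|U^\top V\|_F^2$.

Let $U_\ell$ be the orthonormalized report of node $\ell\in[L]$. Write $\mathcal P_\ell=\mathcal P_{U_\ell}$ and $\mathcal P^*=\mathcal P_{U^*}$. Fix $\delta>0$, and call node $\ell$ *accurate* if $\mathrm{SD}_F(U^*,U_\ell)\le\delta$.

### B. Geometric Median

A GM of $\mathcal P_1,\dots,\mathcal P_L$ is an $n\times n$ matrix that minimizes
$$f(X)=\sum_{\ell=1}^L d(X,\mathcal P_\ell).$$
A matrix $X$ is a *$(1+\epsilon_0)$-approximate GM* if $f(X)\le(1+\epsilon_0)\min f$. For $0<\epsilon_0<1$, the randomized algorithm of [5, Theorem 1] finds one in $C\log(L/\epsilon_0)$ iterations, except with a constant probability $c_0$ (see [2, Claim 2.1]).

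The iteration count prescribed in [2] is $C\log(Lr/\delta)$, which corresponds to $\epsilon_0=\delta/r$. One may assume $\delta<\sqrt r$ here, since $\mathrm{SD}_F$ never exceeds $\sqrt r$.

## III. Subspace-Median

### A. Key Idea

Give each inaccurate node its own accurate partner. Wherever the GM lies, such a pair contributes to $f$ at least the error of its inaccurate member, minus $\delta$. These errors also appear in $f(\mathcal P^*)$, so they cancel when the two costs are compared. Each leftover accurate node is at least as far from the GM as the output is. It therefore contributes roughly half of the output's error or more, which forces that error to be small.

### B. Algorithm

**Algorithm 1 (Subspace-Median [1]).** On receiving an $n\times r$ matrix from each node, the center does the following.

1. Orthonormalize each matrix by QR to obtain $U_\ell$, and form $\mathcal P_\ell$.
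2. Compute an exact or approximate GM $\mathcal P_{gm}$ of $\mathcal P_1,\dots,\mathcal P_L$.
3. Choose $b\in\arg\min_\ell d(\mathcal P_\ell,\mathcal P_{gm})$, breaking ties arbitrarily.
4. Return $U_{out}=U_b$.

### C. Guarantee

**Lemma 1.** *Suppose that at least $0.6L$ nodes are accurate and that $f(\mathcal P_{gm})\le f(\mathcal P^*)+L\eta$ for some $\eta\ge0$. Then*
$$\mathrm{SD}_F(U^*,U_{out})\le 11\delta+10\eta .$$

Let $\psi(a,p)=(1-a)\log\frac{1-a}{1-p}+a\log\frac ap$.

**Theorem 2 (Subspace-Median).** *Let $0\le\tau<0.4$ and $0<p\le0.4-\tau$. Suppose that the nodes in a fixed set $\mathcal J$, with $|\mathcal J|\ge(1-\tau)L$, are accurate independently, each with probability at least $1-p$. The other reports are arbitrary. Suppose that, with probability at least $1-c_0$, Step 2 returns a $(1+\epsilon_0)$-approximate GM, where $0\le\epsilon_0\le\delta\sqrt{2/r}$. Then, with probability at least $1-c_0-\exp(-L\psi(0.4-\tau,p))$,*
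$$\mathrm{SD}_F(U^*,U_{out})\le21\delta\le23\delta .$$

This covers both the prescribed accuracy $\epsilon_0=\delta/r$ and the exact GM, for which $\epsilon_0=c_0=0$.

**Remark 3.** Independence and $p\le0.4-\tau$ are left implicit in the statement in [1], which is false if either is simply dropped. To see this, take $n=2$, $r=1$, $\tau=0$, $\delta<1/23$ and an exact GM. Let each node report the line orthogonal to $U^*$ with probability $p$, and $U^*$ otherwise. When all nodes err, the output error is $1>23\delta$.

- For independent nodes this event has probability $p^L$. As $p\to1$, this tends to $1$, while $\exp(-L\psi(0.4,p))$ tends to $0$.
- If the nodes share one coin with $p=0.3$, the event has probability $0.3$ for every $L$, while $\exp(-L\psi(0.4,0.3))\to0$ as $L\to\infty$.

## IV. Proofs

### A. Proof of Lemma 1

Let $e_\ell=d(\mathcal P_\ell,\mathcal P^*)$ and $d_\ell=d(\mathcal P_\ell,\mathcal P_{gm})$. By (1), the output error is $e_b$. For an accurate node $i$ and any node $j$, the triangle inequality gives
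$$d_i+d_j\ \ge\ d(\mathcal P_i,\mathcal P_j)\ \ge\ e_j-\delta.\tag{2}$$

Let $\mathcal B$ be the set of inaccurate nodes, and pair each of them with a different accurate node. This leaves $k=L-2|\mathcal B|\ge0.2L$ accurate nodes unpaired. Each unpaired node $i$ has $d_i\ge d_b$, so (2) with $j=b$ gives $d_i\ge(e_b-\delta)/2$. Adding over the pairs and the unpaired nodes, and then using the hypothesis on $f$,
$$\sum_{j\in\mathcal B}(e_j-\delta)+\frac k2(e_b-\delta)\ \le\ f(\mathcal P_{gm})\ \le\ \sum_{j\in\mathcal B}e_j+(L-|\mathcal B|)\delta+L\eta .$$
Cancelling $\sum_{j\in\mathcal B}e_j$ leaves $\frac k2(e_b-\delta)\le L(\delta+\eta)$. Hence $e_b\le\delta+10(\delta+\eta)$. ∎

### B. Proof of Theorem 2

Every $\mathcal P_\ell$ has Frobenius norm $\sqrt r$, so $f(0)=L\sqrt{r/2}$. Thus, when Step 2 succeeds,
$$f(\mathcal P_{gm})\le(1+\epsilon_0)\min f\le f(\mathcal P^*)+\epsilon_0f(0)\le f(\mathcal P^*)+L\delta .$$

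Let $N$ be the number of inaccurate nodes in $\mathcal J$. Put $a=0.4-\tau$ and $t=\frac{a(1-p)}{p(1-a)}\ge1$. By Markov's inequality for $t^N$ and independence,
$$\Pr(N>aL)\le t^{-aL}\big(1+p(t-1)\big)^L=\Big[\Big(\frac pa\Big)^{a}\Big(\frac{1-p}{1-a}\Big)^{1-a}\Big]^L=e^{-L\psi(a,p)} .$$
By a union bound, with probability at least $1-c_0-e^{-L\psi(a,p)}$, Step 2 succeeds and at most $aL+\tau L=0.4L$ nodes are inaccurate. Lemma 1 with $\eta=\delta$ now gives the bound $21\delta$. ∎

## V. Comparisons

### A. Comparison with the Earlier Route

Set $R=d(\mathcal P_{gm},\mathcal P^*)$. Written out in the present notation, the route through [5], [6] and [1] has four steps.

1. Show that $d_\ell-e_\ell\ge R-2\delta$ for accurate nodes.
2. Show that $d_\ell-e_\ell\ge-R$ for the other nodes.
3. Sum these to obtain the GM theorem, $R\le6\delta+5\eta$.
4. Round, using an accurate node $i$: $e_b\le d_b+R\le d_i+R\le2R+\delta$.

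| | GM theorem, then rounding | Pairing |
|---|---|---|
| Separate geometric estimates | three (steps 1, 2, 4) | one, inequality (2) |
| Uses of the triangle inequality | four | two |
| Intermediate quantity to bound | $R$ | none |
| Resulting bound | $13\delta+10\eta$ | $11\delta+10\eta$ |
| Bound when $\eta=\delta$ | $23\delta$ | $21\delta$ |

The earlier route is already elementary. The saving is structural: its central intermediate theorem disappears, and a single summation bounds the output. The constant $11$ is incidental, since the argument of [8], followed by a rounding step, can also be made to give it.

### B. Comparison with the Best Possible Constant

The next result is not needed for Theorem 2. Its proof combines a finite-step form of Minsker's angle argument [3, Lemma 2.1(a)] with the identity behind the Dunkl–Williams inequality [11].

**Proposition 4.** *Suppose that at least $0.6L$ nodes are accurate and that $f(\mathcal P_{gm})\le\min f+L\eta$ for some $\eta\ge0$. Then, for every $\lambda>5\eta$,*
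$$\mathrm{SD}_F(U^*,U_{out})\le2\lambda+\delta\sqrt{\frac{6}{1-5\eta/\lambda}} .\tag{3}$$
*In particular, the error is at most $3\delta$ if $\eta\le\delta/500$, and at most $\sqrt6\,\delta$ for an exact GM. With arbitrary tie-breaking, no constant smaller than $\sqrt6$ is valid for all $n,r,L,\delta$.*

*Proof.* Use the inner product $\langle X,Y\rangle=\frac12\mathrm{tr}(X^\top Y)$, which induces $d$. Write
$$\mathcal P^*=\mathcal P_{gm}+RW,\qquad Y=\mathcal P_{gm}+\lambda W,\qquad \mathcal P_\ell=Y+s_\ell W_\ell ,$$
where $R,s_\ell\ge0$ and $W,W_\ell$ have unit norm. A direction is chosen arbitrarily when the corresponding length is zero. Let $\gamma_\ell=\langle W,W_\ell\rangle$.

By Cauchy–Schwarz, $d_\ell\ge\langle\mathcal P_\ell-\mathcal P_{gm},W_\ell\rangle=s_\ell+\lambda\gamma_\ell$. Summing gives $\lambda\sum_\ell\gamma_\ell\le f(\mathcal P_{gm})-f(Y)\le L\eta$. The nonnegative numbers $1+\gamma_\ell$ therefore add up to at most $L(1+\eta/\lambda)$. So some accurate node $i$ has $1+\gamma_i\le\frac53(1+\eta/\lambda)$, that is, $1-\gamma_i\ge(1-5\eta/\lambda)/3$.

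Let $h=R-\lambda$, which may be negative. Since $\mathcal P_i-\mathcal P^*=s_iW_i-hW$,
$$\delta^2\ \ge\ e_i^2=\frac{1-\gamma_i}{2}(s_i+h)^2+\frac{1+\gamma_i}{2}(s_i-h)^2\ \ge\ \frac{1-5\eta/\lambda}{6}\,(s_i+h)^2 .$$
Also $e_b\le d_b+R\le d_i+R\le s_i+\lambda+R=(s_i+h)+2\lambda$. This proves (3). The two special cases follow by taking $\lambda=\delta/4$, and by letting $\lambda\to0$ when $\eta=0$.

For sharpness, take $n=2$, $r=1$, $L=10$, $U^*=(1,0)^\top$ and $\delta=1/\sqrt6$. Let three nodes report $(\sqrt{5/6},\sqrt{1/6})^\top$ and three report $(\sqrt{5/6},-\sqrt{1/6})^\top$. These six are accurate. Let the other four report $(0,1)^\top$.

The ten projection matrices have mean $I/2$, and all lie at distance $1/2$ from it. Hence the gradient of the convex function $f$ vanishes at $I/2$, so $I/2$ is a GM. All ten nodes tie in Step 3, and choosing one of the last four gives error $1=\sqrt6\,\delta$. ∎
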